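\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ld}{\lambda^{\downarrow}}
\newcommand{\lu}{\lambda^{\uparrow}}

\begin{document}
\title{Necessary and Sufficient Conditions for Kernelizing Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric learning in a high-dimensional feature space relies on computing the learned metric from kernel values. Jain, Kulis, Davis and Dhillon showed that this is possible when the regularizer is a convex sum over eigenvalues, and later work has supplied further sufficient conditions. In this paper, we determine exactly which regularizers can be kernelized, assuming only that their sublevel sets are weakly compact. In infinite dimensions, kernelizability, the existence of solutions $\alpha I+XSX^T$, and orthogonal invariance of the regularizer are equivalent. No convexity, separability or rank assumption is needed, and $\alpha$ may depend on the data. We further prove a quantitative form of this equivalence with an optimal exponent, and we show that the kernelizable regularizers correspond bijectively to the kernel learning objectives that extend consistently to new points. In finite dimensions the three properties differ, and we give an exact criterion there as well.
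\end{abstract}

\section{Introduction}

Nearest neighbor classification, clustering and retrieval all depend on the distance used to compare objects. A common way to adapt this distance to a task is to learn a Mahalanobis form $(x-y)^TW(x-y)$, by minimizing a regularizer $\Omega(W)$ subject to constraints on the training points $X$. When the points are feature vectors of a kernel, $W$ is too large to store and the points are known only through their inner products. The choice of $\Omega$ then decides whether the problem can be solved at all.

Jain, Kulis, Davis and Dhillon \cite{jkdd} identified a class of regularizers for which it can. Their general theorem \cite[Theorem 4.2]{jkdd} treats $\Omega(W)=\tr f(W)$, where $f\ge0$ is convex and vanishes at some $\eta\ge0$. For linearly independent training points, it gives a solution $\eta I+XSX^T$ whose coefficient matrix $S$ is computable from the input kernel matrix. For the LogDet divergence they also show that metric learning is equivalent to a kernel matrix learning problem \cite[Theorem 3.1]{jkdd}.

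These results, and the extensions reviewed below, start from a regularizer that is already a function of the spectrum and from a constant $\eta$ that is fixed in advance. They do not say whether other regularizers can be kernelized, or whether a kernel method could solve the problem by some other route.

In this paper, we answer both questions for all regularizers with weakly compact sublevel sets, the usual condition for minimizers to exist. Our main result, Theorem~\ref{thm:main}, concerns infinite-dimensional feature spaces, such as that of the Gaussian kernel. It shows that $\Omega$ is kernelizable if and only if it is orthogonally invariant, and that this happens if and only if solutions of the form $\alpha I+XSX^T$ always exist. The scalar $\alpha$ must be allowed to depend on the instance, and we determine exactly when it can be fixed. The main step is to recover the symmetry of the regularizer from the form of the solutions alone, with no knowledge of how $\alpha$ and $S$ depend on the data.

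We then draw two further conclusions. The equivalence between metric and kernel learning becomes a bijection between two classes of objectives (Theorem~\ref{thm:bijection}). Moreover, a Lipschitz regularizer that admits solutions of the above form up to an error $\delta$ is invariant up to $O(\sqrt\delta)$, however many training points there are, and the exponent cannot be improved (Theorem~\ref{thm:stable}).

Finally, we treat finite-dimensional feature spaces, which need a different argument (Theorem~\ref{thm:finite}). In particular, a convex regularizer with compact sublevel sets is kernelizable exactly when it is a function of the eigenvalues. We close with special cases, including a LogDet formulation that learns its own scale and admits no fixed $\eta$.

\section{Related Work}

The LogDet formulation of metric learning is due to Davis et al.\ \cite{itml}. Its kernelization was extended to sums over eigenvalues in \cite{jkdd}, and Jain, Kulis and Dhillon \cite{jkd} extended the equivalence with kernel matrix learning to such sums. Chatpatanasiri et al.\ \cite{chat} kernelize objectives that depend on the transformed training points by means of kernel PCA. More recently, Morteza \cite{morteza} proved representer theorems for joint metric and preference learning, and Tatli et al.\ \cite{tatli} treated Schatten norm constraints. Related theorems for spectral penalties on operators, with $\eta=0$, appear in \cite{abernethy,wong,mbr}; these include non-convex penalties such as the rank. All of these works give sufficient conditions.

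Necessary conditions are known for other forms of solution. For vectors, Argyriou, Micchelli and Pontil \cite{amp} showed that a differentiable regularizer admits a representer theorem exactly when it is a nondecreasing function of the norm. Dinuzzo and Sch\"olkopf \cite{ds} replaced differentiability by lower semicontinuity, and Yu et al.\ \cite{yu} gave a characterization without either. The matrix results of \cite{amp,yu} concern the one-sided form, in which each column lies in the span of the data. Argyriou and Dinuzzo \cite{ad} unify such results for solutions lying in a sum of subspaces attached quasilinearly to the measurements. The two-sided form $XSX^T$ is not of this type, because of its cross terms $x_ix_j^T$. The study of two-sided forms for rectangular matrices in \cite{spectral} takes orthogonal invariance as a hypothesis.

Closest to our notion of kernelizability is the work of Warmuth, Kot{\l}owski and Zhou \cite{wkz}. They characterize kernelizable \emph{algorithms} by an orthogonal invariance and derive the form of the parameter; Lemma~\ref{lem:form} below is their argument. Our question is which \emph{objectives} such algorithms can minimize.

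Two other ideas in our proofs have earlier sources. Rotating by many small projections is the method of \cite{ds} for vectors. For subspaces, the same mechanism is known in physics as the geometric phase produced by repeated measurements \cite{anandan}. Weak closures of unitary orbits were described by Hadwin \cite{hadwin} in terms of approximate compressions. We derive the real self-adjoint case that we need from the theorem of Fan and Pall \cite{fanpall}.

\section{Metric and Kernel Learning via a General Regularizer}

In this section, we formulate the problem and prove the main characterization. We then apply it to kernel matrix learning, discuss computation, and prove the quantitative version.

\subsection{Regularizers and Kernelizable Problems}

Let $\cH$ be a separable real Hilbert space of dimension $d$, where $2\le d\le\infty$. Let $\cP$ be the cone of bounded self-adjoint positive semidefinite operators on $\cH$. We write $T$ for adjoints in superscripts, $\|\cdot\|$ for the operator norm, and $Z^+$ for the pseudo-inverse. Training points form an operator $X=[x_1,\dots,x_n]:\R^n\to\cH$, and $K_0=X^TX$ is the input kernel matrix. Given $\Omega:\cP\to(-\infty,\infty]$, symmetric $n\times n$ matrices $C_i$ and reals $b_i$, we consider
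\begin{equation}\label{eq:main}
\min_{W\in\cP}\ \Omega(W)\qquad\text{s.t.}\quad \tr(C_iX^TWX)\le b_i,\quad 1\le i\le m.
\end{equation}
An instance is \emph{solvable} if it has a minimizer of finite value.

An \emph{$r$-frame} is an operator $Q:\R^r\to\cH$ with $Q^TQ=I$. Any $r$-frame is carried to any other by at most $r$ reflections $I-2ww^T$, as one sees by matching the columns in turn. The word \emph{weak} refers to the weak operator topology. Its basic neighborhoods of $W$ are the sets $\{W':\|Q^T(W'-W)Q\|<\varepsilon\}$, and bounded weakly closed sets are weakly compact.

We call $\Omega$ \emph{regular} if each sublevel set $\cC_t=\{W:\Omega(W)\le t\}$, $t\in\R$, is bounded and weakly closed. For finite $d$ this means that $\Omega$ is coercive and lower semicontinuous. For regular $\Omega$, an instance is solvable as soon as it has a feasible point of finite value; otherwise its optimal value is $\infty$. We call $\Omega$ \emph{invariant} if $\Omega(UWU^T)=\Omega(W)$ for all $W$ and all orthogonal $U$.

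\begin{definition}\label{def:kern}
The regularizer $\Omega$ is \emph{kernelizable} if an optimal solution $W^*$ can be chosen for each solvable instance so that, for all $y,z\in\cH$, the number $y^TW^*z$ is a function only of $(C_i,b_i)_{i\le m}$ and of the Gram matrix of $x_1,\dots,x_n,y,z$. It has the \emph{representer property} if each solvable instance has an optimal solution $\alpha I+XSX^T$, with $\alpha\ge0$ and $S$ symmetric. We call $\alpha$ the \emph{offset}.
\end{definition}

Definition 4.1 of \cite{jkdd} also asks for polynomial running time. We leave this out, so that our necessary conditions apply to kernel methods of any cost, and return to running time in Section~\ref{sec:alg}. In the representer property, $\alpha$ and $S$ may depend on $X$ in an arbitrary way.

Let $r$ be the rank of $K_0$. Choose an $r\times n$ matrix $Z$ with $Z^TZ=K_0$, as a function of $K_0$ alone. Then $Q=XZ^+$ is an $r$-frame and $X=QZ$. We allow $r=0$, which corresponds to $X=0$. The constraints of \eqref{eq:main} involve only the compression $A=Q^TWQ$, and read
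\begin{equation}\label{eq:cons}
\tr(ZC_iZ^TA)\le b_i,\qquad 1\le i\le m.
\end{equation}
The operators $\alpha I+XSX^T$ are exactly those of the form
\[
E(Q,A,\alpha)=QAQ^T+\alpha(I-QQ^T),
\]
with $S=Z^+(A-\alpha I)(Z^+)^T$. The representer property therefore follows from the condition
\begin{equation}\label{eq:star}
\text{for all $W\in\cP$ and all frames $Q$, there is $\alpha\ge0$ with }\ \Omega\big(E(Q,Q^TWQ,\alpha)\big)\le\Omega(W).
\end{equation}
For regular $\Omega$ the two are equivalent. To see this, take $X=Q$ and prescribe each entry of the compression by two inequalities.

\subsection{Characterizing Kernelizable Problems}

For $W\in\cP$ and $k\ge1$, define the min-max values
\[
\ld_k(W)=\sup_{Q}\lambda_{\min}(Q^TWQ),\qquad \lu_k(W)=\inf_{Q}\lambda_{\max}(Q^TWQ),
\]
where $Q$ ranges over $k$-frames. For a matrix these are the $k$-th largest and $k$-th smallest eigenvalues. Passing to a compression cannot increase $\ld_k$ or decrease $\lu_k$. We write $W'\trianglelefteq W$ if $\ld_k(W')\le\ld_k(W)$ and $\lu_k(W')\ge\lu_k(W)$ for all $k$. Our main result is the following.

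\begin{theorem}\label{thm:main}
Let $d=\infty$ and let $\Omega$ be regular. The following are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ is kernelizable.
\item[(b)] $\Omega$ has the representer property.
\item[(c)] The optimal value of \eqref{eq:main} depends on $X$ only through $K_0$.
\item[(d)] $\Omega$ is invariant.
\item[(e)] $\Omega(W')\le\Omega(W)$ whenever $W'\trianglelefteq W$.
\end{itemize}
\end{theorem}

The proof uses five lemmas. The first three hold for every $d$ and do not assume regularity.

\begin{lemma}[after \cite{wkz}]\label{lem:form}
A kernelizable regularizer has the representer property.
\end{lemma}
\begin{proof}
Let $V$ be the range of $X$, and let $P$ be the orthogonal projection onto $V$. If an orthogonal $U$ fixes $V$ pointwise, then $(X,y,z)$ and $(X,Uy,Uz)$ have the same Gram matrix. Hence $U^TW^*U=W^*$. The choice $U=2P-I$ shows that $W^*$ commutes with $P$. Such operators $U$ act transitively on the unit sphere of $V^\perp$, so $u^TW^*u$ equals a constant $\alpha\ge0$ on that sphere. Thus $W^*=PW^*P+\alpha(I-P)$.
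\end{proof}

\begin{lemma}\label{lem:program}
An invariant regularizer with the representer property is kernelizable. More precisely, $\omega(A,\alpha)=\Omega(E(Q,A,\alpha))$ does not depend on the $r$-frame $Q$, and a solvable instance is solved by $W^*=E(Q,A,\alpha)$ for any minimizer of
\begin{equation}\label{eq:reduced}
\min_{A\succeq0,\ \alpha\ge0}\ \omega(A,\alpha)\qquad\text{s.t.}\quad \tr(ZC_iZ^TA)\le b_i,\quad 1\le i\le m.
\end{equation}
The learned kernel is
\begin{equation}\label{eq:new}
y^TW^*z=\alpha\,y^Tz+(X^Ty)^TZ^+(A-\alpha I)(Z^+)^T(X^Tz).
\end{equation}
\end{lemma}
\begin{proof}
We have $E(UQ,A,\alpha)=UE(Q,A,\alpha)U^T$, so $\omega$ is well defined. By the representer property, \eqref{eq:reduced} attains the optimal value of \eqref{eq:main}. Since \eqref{eq:reduced} is determined by $K_0$ and the constraints, a minimizer can be chosen as a function of them. Substituting $Q=XZ^+$ gives \eqref{eq:new}.
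\end{proof}

The next lemma produces a symmetry from the form of the solutions. Moving a frame through a small angle, in a direction orthogonal to its range, changes the compression only to second order. This holds whatever offset is used.

\begin{lemma}\label{lem:rigid}
Let $1\le r<d$, and let $\cC\subset\cP$ be bounded and norm closed. Suppose that for each $W\in\cC$ and each $r$-frame $Q$ there is $\alpha\ge0$ with $E(Q,Q^TWQ,\alpha)\in\cC$. Then the set $\cA(Q)=\{Q^TWQ:W\in\cC\}$ is the same for all $r$-frames $Q$.
\end{lemma}
\begin{proof}
Let $\|W\|\le R$ on $\cC$. Since $r<d$, membership $E(Q,A,\alpha)\in\cC$ forces $0\preceq A\preceq RI$ and $0\le\alpha\le R$. By hypothesis, $\cA(Q)$ is the projection of the compact set $\{(A,\alpha):E(Q,A,\alpha)\in\cC\}$. It is therefore closed.

Let $A\in\cA(Q)$, and choose $\alpha$ with $E(Q,A,\alpha)\in\cC$. For another $r$-frame $Q'$, put $M=Q^TQ'$. Then $\cA(Q')$ contains
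\[
A'=Q'^TE(Q,A,\alpha)Q'=\alpha I+M^T(A-\alpha I)M.
\]
As $\|M\|\le1$ and $\|A-\alpha I\|\le R$, we obtain
\begin{equation}\label{eq:step}
\|A'-A\|\le 2R\,\|I-Q^TQ'\|.
\end{equation}

Now take a unit vector $v\in\R^r$ and a unit vector $u\in\cH$ orthogonal to the range of $Q$. Consider the frames
\[
Q_\theta=Q(I-vv^T)+(\cos\theta\,Qv+\sin\theta\,u)v^T.
\]
They satisfy $Q_0=Q$ and $I-Q_\theta^TQ_{\theta'}=(1-\cos(\theta-\theta'))vv^T$. Apply \eqref{eq:step} successively along $Q_0,Q_{\theta/N},Q_{2\theta/N},\dots,Q_\theta$. Each step changes the matrix by at most $R\theta^2/N^2$, so $\cA(Q_\theta)$ contains a matrix within $R\theta^2/N$ of $A$. Letting $N\to\infty$ gives $\cA(Q)\subset\cA(Q_\theta)$.

It remains to see that these motions connect all frames, including different frames of the same subspace. Any unit vector $w\in\cH$ can be written as $w=cQv+su$, with $v,u$ as above and $c^2+s^2=1$. Then
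\[
(I-2ww^T)Q=Q(I-vv^T)+\big((1-2c^2)Qv-2cs\,u\big)v^T.
\]
Since $(1-2c^2)^2+(2cs)^2=1$, this frame is $Q_\theta$ for some $\theta$. Thus $\cA(Q)\subset\cA((I-2ww^T)Q)$ for every frame and every reflection. Any two $r$-frames are related by finitely many reflections, and the lemma follows.
\end{proof}

We use the real symmetric form of the following classical result.

\begin{lemma}[Cauchy; Fan and Pall \cite{fanpall}]\label{lem:fp}
Let $A$ and $B$ be real symmetric matrices with eigenvalues $a_1\ge\dots\ge a_r$ and $\beta_1\ge\dots\ge\beta_N$, where $r\le N$. There is a real $N\times r$ matrix $M$ with $M^TM=I$ and $M^TBM=A$ if and only if $\beta_k\ge a_k\ge\beta_{k+N-r}$ for $1\le k\le r$.
\end{lemma}

\begin{lemma}\label{lem:orbit}
Let $d=\infty$ and $W\in\cP$.
\begin{itemize}
\item[(i)] Every $W'\trianglelefteq W$ lies in the weak closure of $\{UWU^T:U\text{ orthogonal}\}$.
\item[(ii)] If $\alpha=\inf_k\ld_k(W)$, then $E(Q,Q^TWQ,\alpha)\trianglelefteq W$ for every frame $Q$.
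\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix an $r$-frame $Q$ and $\varepsilon>0$. The eigenvalues $a_1\ge\dots\ge a_r$ of $A=Q^TW'Q$ satisfy
\[
\lu_{r+1-k}(W)\le a_k\le\ld_k(W).
\]
For each of the $2r$ numbers $\ld_k(W),\lu_k(W)$ with $k\le r$, choose a frame that attains it to within $\varepsilon$. Let $F$ be an $N$-frame whose range contains the ranges of all these frames. The eigenvalues $\beta_1\ge\dots\ge\beta_N$ of $F^TWF$ then satisfy $\beta_k\ge a_k-\varepsilon$ and $\beta_{k+N-r}\le a_k+\varepsilon$.

Let $a_k'$ be the point of $[\beta_{k+N-r},\beta_k]$ nearest to $a_k$. Then $|a_k'-a_k|\le\varepsilon$, and $a_k'$ is nonincreasing in $k$, being the median of three nonincreasing sequences. Let $A'$ have these eigenvalues and the eigenvectors of $A$. Lemma~\ref{lem:fp} gives a frame $Q'=FM$ with $Q'^TWQ'=A'$. For an orthogonal $U$ with $UQ'=Q$, we have $\|Q^T(UWU^T-W')Q\|=\|A'-A\|\le\varepsilon$.

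(ii) A compression $B$ of $W$ of order $j+k-1$ has $\lu_j(B)=\ld_k(B)$. Hence $\lu_j(W)\le\ld_k(W)$ for all $j,k$, and so $\lu_k(W)\le\alpha\le\ld_k(W)$ for all $k$. Put $A=Q^TWQ$ and $E=E(Q,A,\alpha)$. The eigenvalue $\alpha$ of $E$ has infinite multiplicity. Therefore
\begin{equation}\label{eq:padded}
\ld_k(E)=\max\{\ld_k(A),\alpha\},\qquad \lu_k(E)=\min\{\lu_k(A),\alpha\}\qquad(k\le r),
\end{equation}
and both values equal $\alpha$ for $k>r$. This gives $E\trianglelefteq W$.
\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\cA_t(Q)=\{Q^TWQ:W\in\cC_t\}$. By regularity, the optimal value of \eqref{eq:main} is at most $t$ exactly when some $A\in\cA_t(Q)$ satisfies \eqref{eq:cons}. Taking $X=Q$, we can make \eqref{eq:cons} single out any given $A$. Hence (c) says precisely that, for all $t$ and $r$, the set $\cA_t(Q)$ does not depend on the $r$-frame $Q$.

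(a)$\Rightarrow$(b). This is Lemma~\ref{lem:form}.

(b)$\Rightarrow$(c). By \eqref{eq:star}, Lemma~\ref{lem:rigid} applies to each $\cC_t$ and each $r\ge1$.

(c)$\Rightarrow$(d). Let $W\in\cC_t$ and let $U$ be orthogonal. For every frame $Q$,
\[
Q^T(UWU^T)Q\in\cA_t(U^TQ)=\cA_t(Q).
\]
Thus every weak neighborhood of $UWU^T$ meets the weakly closed set $\cC_t$, and $UWU^T\in\cC_t$. So $\Omega(UWU^T)\le\Omega(W)$, and using $U^T$ gives the reverse inequality.

(d)$\Rightarrow$(e). If $W\in\cC_t$, then $\cC_t$ contains the weak closure of the orbit of $W$. Apply Lemma~\ref{lem:orbit}(i).

(e)$\Rightarrow$(a). Orthogonal conjugation preserves the min-max values, so $\Omega$ is invariant. Lemma~\ref{lem:orbit}(ii) gives \eqref{eq:star}, and Lemma~\ref{lem:program} completes the proof.
\end{proof}

To derive invariance we needed only instances that prescribe $Q^TWQ$. This matrix is determined by the learned distances among the origin and the columns of $Q$. The theorem is therefore unchanged if the only constraints allowed are upper and lower bounds on pairwise distances.

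We next determine when the offset can be fixed in advance, as it is in \cite{jkdd}. Write $s_+=\max\{s,0\}$.

\begin{corollary}\label{cor:fixed}
Let $d=\infty$, let $\Omega$ be regular, and let $\eta\ge0$. Every solvable instance has an optimal solution $\eta I+XSX^T$ if and only if $\Omega(W)$ is a function of the two sequences
\[
\big((\ld_k(W)-\eta)_+\big)_{k\ge1},\qquad \big((\eta-\lu_k(W))_+\big)_{k\ge1}
\]
that is nondecreasing for the termwise order.
\end{corollary}
\begin{proof}
By \eqref{eq:padded}, which holds for any offset, the sequences of $E(Q,Q^TWQ,\eta)$ are dominated by those of $W$. This proves sufficiency.

Conversely, suppose that \eqref{eq:star} holds with $\alpha=\eta$. Then (d) and (e) hold. Let $J:\cH\to\cH$ be a linear isometry whose range has infinite codimension, and put $\widetilde W=\eta I+J(W-\eta I)J^T$. Let $Q_r$ consist of the first $r$ vectors of an orthonormal basis. The operators $E(JQ_r,Q_r^TWQ_r,\eta)$ converge weakly to $\widetilde W$. By (d) and \eqref{eq:star}, each has value at most $\Omega(W)$, so $\Omega(\widetilde W)\le\Omega(W)$.

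Restricting $\widetilde W$ to the range of $J$ and to its complement shows that $\ld_k(\widetilde W)\ge\max\{\ld_k(W),\eta\}$ and $\lu_k(\widetilde W)\le\min\{\lu_k(W),\eta\}$. If the sequences of $W'$ are dominated by those of $W$, it follows that $W'\trianglelefteq\widetilde W$. By (e), $\Omega(W')\le\Omega(W)$.
\end{proof}

\subsection{Kernel Objectives that Generalize to New Points}\label{sec:inductive}

Kernel matrix learning minimizes an objective $D(K,K_0)$ over matrices $K$ indexed by the training points. By \cite{jkdd,jkd}, certain objectives of this kind come from a linear transformation and hence extend to new points. We now identify all of them.

A \emph{kernel objective} assigns a value $D(K,K_0)\in(-\infty,\infty]$ to each pair of positive semidefinite matrices of the same order $n\ge1$, subject to three conditions:
\begin{itemize}
\item $D$ is lower semicontinuous in $K$.
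\item $D$ is unchanged when the points are permuted.
\item For each $t$ there is $R$, independent of $n$, such that $D(K,K_0)\le t$ implies $K\preceq RK_0$.
\end{itemize}
We call $D$ \emph{inductive} if an additional unconstrained point does not affect the problem. That is, for every $K_0'\succeq0$ of order $n+1$ with leading block $K_0$,
\begin{equation}\label{eq:inductive}
D(K,K_0)=\min\{D(K',K_0'):K'\succeq0\text{ has leading block }K\}.
\end{equation}

\begin{theorem}\label{thm:bijection}
Let $d=\infty$. The formulas
\begin{equation}\label{eq:bijection}
D(K,X^TX)=\min\{\Omega(W):X^TWX=K\},\qquad \Omega(W)=\sup_Y D(Y^TWY,Y^TY)
\end{equation}
define mutually inverse bijections between regular kernelizable regularizers and inductive kernel objectives. Here $Y$ ranges over finite lists of points, and $\min\emptyset=\infty$.
\end{theorem}
\begin{proof}
Let $\Omega$ be regular and kernelizable. Every $K_0\succeq0$ is a Gram matrix in $\cH$, so the first formula defines $D$ by Theorem~\ref{thm:main}(c). Its sublevel sets are the compact sets $X^T\cC_tX$, which gives the three conditions. To obtain \eqref{eq:inductive}, write $K_0'$ as the Gram matrix of $[X,x]$; both sides then minimize $\Omega$ over the same set.

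The supremum in \eqref{eq:bijection} is clearly at most $\Omega(W)$. If it is at most $t$, then every weak neighborhood of $W$ meets $\cC_t$, so $\Omega(W)\le t$. Thus the second formula recovers $\Omega$.

Conversely, let $D$ be inductive and define $\Omega$ by the second formula. Then $\Omega$ is invariant and weakly lower semicontinuous. Lists of length one show that its sublevel sets are bounded. So $\Omega$ is regular, and it is kernelizable by Theorem~\ref{thm:main}. By definition, $\Omega(W)\ge D(K,X^TX)$ whenever $X^TWX=K$.

It remains to attain equality when $t=D(K,X^TX)$ is finite. Take $R\ge0$ corresponding to $t$. For each list $Y$ that begins with $X$, consider the weakly compact set
\[
\mathcal F_Y=\{W\in\cP:\ \|W\|\le R,\ \ X^TWX=K,\ \ D(Y^TWY,Y^TY)\le t\}.
\]
Repeated use of \eqref{eq:inductive} gives $K'$ with leading block $K$ and $D(K',Y^TY)=t$. Since $0\preceq K'\preceq RY^TY$, the operator $W=(Y^+)^TK'Y^+$ satisfies $Y^TWY=K'$ and $0\preceq W\preceq RI$. Hence $\mathcal F_Y$ is nonempty.

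By \eqref{eq:inductive} and permutation symmetry, deleting points never increases $D$. Merging lists therefore shows that any finitely many of the sets $\mathcal F_Y$ intersect. By compactness they have a common element $W$, and it satisfies $\Omega(W)\le t$.
\end{proof}

For invertible $K_0$ we may take $Z=K_0^{1/2}$, which gives
\begin{equation}\label{eq:geneig}
D(K,K_0)=\min_{\alpha\ge0}\ \omega\big(K_0^{-1/2}KK_0^{-1/2},\alpha\big).
\end{equation}
Every inductive kernel objective is thus a function of the eigenvalues of $K_0^{-1}K$.

\subsection{Solving the Kernelized Problem}\label{sec:alg}

Problem \eqref{eq:reduced} has $p=r(r+1)/2+1$ variables and is set up from one factorization of $K_0$. After solving it, we evaluate \eqref{eq:new} with $2n+1$ kernel values and $O(n^2)$ operations. Since $E$ is linear in $(A,\alpha)$, the problem is convex whenever $\Omega$ is.

For convex $\omega$, the polynomial-time conclusion of \cite{jkdd} carries over by the standard analysis of the ellipsoid method \cite{gls}. Suppose that a minimizer lies in $\cB=\{\ell I\preceq A\preceq uI,\ \ell\le\alpha\le u\}$, where $0\le\ell<u$, and that values and subgradients of $\omega$ are available on $\cB$. Suppose also that $\omega$ and the constraint functions vary by at most $\Gamma$ on $\cB$, and let $0<\varepsilon<\Gamma$. At each center, cut by $\cB$ if the center is outside it, otherwise by a constraint violated by more than $\varepsilon$, and otherwise by a subgradient.

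The set $\cB$ lies between concentric balls whose radii have ratio $\sqrt{r+1}$. After $O(p^2\log(2n\Gamma/\varepsilon))$ steps, the ellipsoid therefore has smaller volume than the copy of $\cB$ shrunk by the factor $\varepsilon/\Gamma$ about the minimizer. Only a subgradient cut can remove a point of that copy. The center at which this happened is within $\varepsilon$ of the optimal value and violates no constraint by more than $\varepsilon$.

\subsection{Approximate Kernelization}

A regularizer that fails the conditions of Theorem~\ref{thm:main} might still be nearly minimized by a kernel method. We now measure how nearly. Let $\Omega$ be regular and finite exactly on $\{0\preceq W\preceq I\}$. Suppose that it is $L$-Lipschitz on this set for the operator norm, with $L>0$. Let $\delta$ be the supremum, over solvable instances, of the increase in optimal value caused by requiring $W=\alpha I+XSX^T$. Let
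\[
\Delta=\sup\{\Omega(UWU^T)-\Omega(W):\ 0\preceq W\preceq I,\ U\text{ orthogonal}\}.
\]

\begin{theorem}\label{thm:stable}
Let $d=\infty$. Under these assumptions,
\[
\delta\le\Delta\le 2\pi\sqrt{L\delta}+3\delta .
\]
The exponent $1/2$ is optimal: for each $0<s\le1$ there is a convex example with $L=1+s$, $\Delta\ge s$ and $\delta\le s^2/4$.
\end{theorem}
\begin{proof}
Let $W$ solve an instance. By Lemma~\ref{lem:orbit}, some $E(Q,Q^TWQ,\alpha)$ lies in the weak closure of the orbit of $W$. It is feasible and has value at most $\Omega(W)+\Delta$. Hence $\delta\le\Delta$.

For the upper bound, note that \eqref{eq:star} holds with $\Omega(W)+\delta$ on the right and with $\alpha\in[0,1]$. Fix $0\preceq W\preceq I$, an orthogonal $U$, an $r$-frame $Q$ and an integer $N\ge1$. Put $Q_0=U^TQ$ and $\theta=\pi/(2N)$. Choose an $r$-frame $F$ whose range is orthogonal to those of $Q_0$ and $Q$, and define
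\[
Q_j=\cos(j\theta)Q_0+\sin(j\theta)F,\qquad Q_{N+j}=\cos(j\theta)F+\sin(j\theta)Q\qquad(0\le j\le N).
\]
These are frames, with $Q_j^TQ_{j+1}=(\cos\theta)I$ and $Q_{2N}=Q$. Start from $W_{-1}=W$. For $0\le j\le2N$, put $A_j=Q_j^TW_{j-1}Q_j$ and choose $W_j=E(Q_j,A_j,\alpha_j)$ with $\Omega(W_j)\le\Omega(W_{j-1})+\delta$. Then
\[
A_{j+1}=(\cos^2\theta)A_j+(\sin^2\theta)\alpha_jI,\qquad\text{so}\qquad\|A_{2N}-A_0\|\le2N\theta^2=\frac{\pi^2}{2N}.
\]
The Lipschitz bound gives
\begin{equation}\label{eq:tradeoff}
\Omega\big(E(Q,A_0,\alpha_{2N})\big)\le\Omega(W)+(2N+1)\delta+\frac{\pi^2L}{2N}.
\end{equation}
The operator on the left has the same compression to $Q$ as $UWU^T$, and the right side does not depend on $Q$. Since sublevel sets are weakly closed, the right side also bounds $\Omega(UWU^T)$. If $\delta=0$, let $N\to\infty$. Otherwise $N=\lceil(\pi/2)\sqrt{L/\delta}\,\rceil$ gives the claim.

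For the example, fix a unit vector $e$, put $G=(I+see^T)^{1/2}$, and let $\Omega(W)=\|GWG\|$ on $\{0\preceq W\preceq I\}$. This regularizer is convex, regular and $(1+s)$-Lipschitz. Comparing $ee^T$ with a rank-one projection orthogonal to it gives $\Delta\ge s$.

Let $P$ be an orthogonal projection and $x\in\cH$. If $PG^{-1}x\ne0$, let $v$ be the unit vector in its direction. Then $PG^{-1}x=vv^TG^{-1}x$, so $\|GPG^{-1}x\|\le\|Gv\|\,\|G^{-1}v\|\,\|x\|$. With $\tau=(e^Tv)^2$,
\[
\|Gv\|^2\|G^{-1}v\|^2=1+\frac{s^2\tau(1-\tau)}{1+s}\le1+\frac{s^2}{4(1+s)}.
\]
Now $GPWPG=(GPG^{-1})(GWG)(GPG^{-1})^T$ and $\Omega(W)\le1+s$. It follows that $\Omega(PWP)\le\Omega(W)+s^2/4$, so the offset $\alpha=0$ gives $\delta\le s^2/4$.
\end{proof}

Since $\delta\le\Delta\le L$, the theorem implies $\delta\ge\Delta^2/(100L)$. The proof of Lemma~\ref{lem:form} did not use optimality. Hence every method that returns a feasible $W$, with $y^TWz$ determined as in Definition~\ref{def:kern}, has worst-case suboptimality at least $\Delta^2/(100L)$.

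\section{Kernelization in Finite Dimensions}

For finite $d$ the orbit of $W$ is closed, so Lemma~\ref{lem:orbit} is not available. Lemma~\ref{lem:rigid} still applies, but only to compressions of order less than $d$. In this section we obtain an exact criterion by a different argument.

\begin{theorem}\label{thm:finite}
Let $d<\infty$ and let $\Omega$ be regular. Then $\Omega$ is kernelizable if and only if both of the following hold.
\begin{itemize}
\item[(i)] $\Omega(W)=h(\lambda_1(W),\dots,\lambda_d(W))$ for a symmetric function $h$ of the eigenvalues.
\item[(ii)] Whenever $0\le r<d$, $\lambda_1\ge\dots\ge\lambda_d\ge0$, and $a_1\ge\dots\ge a_r$ satisfy $\lambda_k\ge a_k\ge\lambda_{k+d-r}$, there is $\alpha\ge0$ with $h(a_1,\dots,a_r,\alpha,\dots,\alpha)\le h(\lambda_1,\dots,\lambda_d)$.
\end{itemize}
If $\Omega$ has convex sublevel sets, then it is kernelizable if and only if (i) holds.
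\end{theorem}

The main step is the following lemma.

\begin{lemma}\label{lem:finite}
For $d<\infty$, a regular kernelizable regularizer is invariant.
\end{lemma}
\begin{proof}
Fix a nonempty sublevel set $\cC$. For symmetric $Y$, let $\rho(Y)=\min_{W\in\cC}\|Y-W\|_F^2$. We show that $\rho$ does not increase under rotations.

Let $W$ attain $\rho(Y)$, and let $U$ be a symmetric orthogonal matrix that commutes with $Y$. We claim that $UWU\in\cC$. Suppose that $UWU\ne W$, and let $\mathcal F$ be the segment joining these two matrices. Both endpoints are at the same distance from $Y$. The other points of $\mathcal F$ are strictly closer to $Y$, and so are not in $\cC$.

Express the condition $X^TW'X\in\mathcal F$ by finitely many linear inequalities, and consider the two instances $X=I$ and $X=U$. Both have $K_0=I$. Since $U\mathcal FU=\mathcal F$, both have feasible set $\mathcal F$, and so their solutions lie in $\mathcal F\cap\cC$. Apply Definition~\ref{def:kern} with $y,z$ among the columns of $X$. It shows that $K=X^TW^*X$ is the same for both instances. The two solutions are thus $K$ and $UKU$. Now $K$ is an endpoint of $\mathcal F$, and $UKU$ is the other one. This proves the claim.

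Let $U$ range over the $2^d$ sign changes in an orthonormal eigenbasis of $Y$, and let $\overline W$ be the average of the matrices $UWU$. It is diagonal in that basis, so it commutes with $Y$. For a skew-symmetric $\Sigma$, put $Y_s=e^{s\Sigma}Ye^{-s\Sigma}$. By the claim,
\[
\rho(Y_s)\le2^{-d}\sum_U\|Y_s-UWU\|_F^2=\|Y\|_F^2+\|W\|_F^2-2\tr(Y_s\overline W).
\]
At $s=0$ the right side equals $\rho(Y)$, and its derivative is $-2\tr(\Sigma(Y\overline W-\overline WY))=0$. Its second derivative is everywhere at most $2c$, where $c=4\|\Sigma\|^2\|Y\|_F\max_{W'\in\cC}\|W'\|_F$. Hence $\rho(Y_s)\le\rho(Y)+cs^2$.

The constant $c$ is the same at every point of the orbit of $Y$. Taking $N$ steps of size $1/N$ gives $\rho(Y_1)\le\rho(Y)+c/N$, and so $\rho(Y_1)\le\rho(Y)$. In particular, $Y\in\cC$ implies $Y_1\in\cC$. Every orthogonal matrix of determinant one has the form $e^\Sigma$. These matrices give the whole orbit of $Y$, because reversing one eigenvector leaves $Y$ unchanged. Thus every sublevel set is invariant.
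\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemmas~\ref{lem:form}, \ref{lem:program} and~\ref{lem:finite}, $\Omega$ is kernelizable if and only if it is invariant and satisfies \eqref{eq:star}. Invariance is (i). Condition \eqref{eq:star} is trivial for $d$-frames, and for smaller frames Lemma~\ref{lem:fp} turns it into (ii).

Now suppose that $\Omega$ is invariant and has convex sublevel sets. Given $W\in\cC_t$ and an $r$-frame $Q$ with $r<d$, average $UWU^T$ over the compact group of orthogonal $U$ with $UQ=Q$. The average lies in $\cC_t$, has the same compression to $Q$ as $W$, and is fixed by the group. As in Lemma~\ref{lem:form}, it equals $E(Q,Q^TWQ,\alpha)$ for some $\alpha\ge0$. This is \eqref{eq:star}.
\end{proof}

In contrast with Theorem~\ref{thm:main}, neither invariance nor the representer property implies the other. First, let $\Omega$ be zero on rank-one projections and infinite elsewhere. It is regular and invariant, but \eqref{eq:star} fails for $r=1$ and $Q^TWQ=1/2$. Second, let
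\[
\Omega(W)=\max\{\|W\|,\tr(BW)\},\qquad B=\tfrac1{d-1}\operatorname{diag}(1,\dots,1,\tfrac12).
\]
This regularizer is convex and regular. It equals $\|W\|$ on singular matrices, so it satisfies \eqref{eq:star} with $\alpha=0$. Since $\tr B>1$, it equals $\tr(BW)$ near $I$, and so it is not invariant.

In the second example, every instance of rank less than $d$ is solved from $K_0$ by minimizing $\|A\|$ subject to \eqref{eq:cons}. The use of $d$ training points in Lemma~\ref{lem:finite} is therefore unavoidable. For smaller samples, Lemma~\ref{lem:rigid} shows what remains true: the representer property at a single rank $r<d$ already forces all optimal values at that rank to depend on $X$ only through $K_0$.

\section{Special Cases}

We now apply these results to sums over eigenvalues, to a regularizer whose offset must be learned, and to sparsity penalties. We also show that neither half of the regularity assumption can be dropped.

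\subsection{Sums over Eigenvalues}

Let $f:[0,\infty)\to[0,\infty]$ satisfy $f(\eta)=0$. Call $f$ \emph{unimodal} if it is nonincreasing on $[0,\eta]$ and nondecreasing on $[\eta,\infty)$. Every function allowed in \cite[Theorem 4.2]{jkdd} is unimodal.

Let $d<\infty$, let $f$ be unimodal, and put $A=Q^TWQ$. Match each eigenvalue $\ld_k(A)>\eta$ with $\ld_k(W)$, and each $\lu_k(A)<\eta$ with $\lu_k(W)$. Each partner lies on the same side of $\eta$ and at least as far from it, and no partner is used twice. Hence
\[
\tr f(E(Q,A,\eta))=\tr f(A)\le\tr f(W).
\]
So $\tr f(W)$ is kernelizable, and \eqref{eq:reduced} becomes the minimization of $\tr f(A)$ over $A\succeq0$ subject to \eqref{eq:cons}. This uses neither regularity nor invertibility of $K_0$, and with Section~\ref{sec:alg} it recovers the theorem of \cite{jkdd}.

Conversely, suppose that $\tr f(W)$ is regular and admits the fixed offset $\eta$. Apply \eqref{eq:star} to $W=\eta I+(t-\eta)ee^T$, with $e$ a unit vector, and to $1$-frames. The compression takes every value $s$ between $\eta$ and $t$, so $f(s)\le f(t)$. Unimodality is thus the exact condition.

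For $d=\infty$ and unimodal $f$, the corresponding regularizer is
\[
\Omega_f(W)=\sum_{k\ge1}f\big(\max\{\ld_k(W),\eta\}\big)+\sum_{k\ge1}f\big(\min\{\lu_k(W),\eta\}\big).
\]
The functions $\ld_k$ and $-\lu_k$ are suprema of weakly continuous functions. It follows that $\Omega_f$ is regular when $f$ is lower semicontinuous and tends to infinity. Corollary~\ref{cor:fixed} then applies, and $\omega(A,\eta)=\tr f(A)$ by \eqref{eq:padded}. For $f(t)=t-\log t-1$ and $\eta=1$, formula \eqref{eq:geneig} is the LogDet divergence between $K$ and $K_0$. This is the equivalence in \cite[Theorem 3.1]{jkdd}.

\subsection{LogDet Divergence with a Learned Scale}

Let $d=\infty$, $f(t)=t-\log t-1$ and $0<\ell<u$. To regularize toward a multiple of the input kernel without choosing the multiple, set
\[
\Omega(W)=\min_{\ell\le\beta\le u}\ \beta\,\Omega_f(W/\beta).
\]
This is the minimum over a compact interval of a jointly lower semicontinuous function, and it is at least $\ell f(\max\{\|W\|/u,1\})$. It is therefore regular. It is also invariant, and hence kernelizable. The value $\Omega_f(E(Q,A,\alpha)/\beta)$ is infinite unless $\beta=\alpha$, so
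\[
\omega(A,\alpha)=\tr A-\alpha\log\det A+r\alpha\log\alpha-r\alpha\qquad(A\succ0,\ \ell\le\alpha\le u),
\]
and $\omega=\infty$ otherwise. This function is jointly convex, being the perspective of $\tr f(A)$. The best offset is the point of $[\ell,u]$ nearest to $(\det A)^{1/r}$. If the constraints prescribe $A=aI$ with $a\in[\ell,u]$, then only $\alpha=a$ is optimal. No representer theorem with a fixed offset can cover this regularizer.

\subsection{Sparsity Penalties}

Fix an orthonormal basis and let $\Omega(W)=\sum_{i,j}|W_{ij}|$. This regularizer dominates $\|W\|$ and is a supremum of weakly continuous functions, so it is regular. It is not constant on rank-one projections. By Theorems~\ref{thm:main} and~\ref{thm:finite}, it cannot be kernelized in any dimension $d\ge2$, whatever running time is allowed. The same holds for the sum of the Euclidean norms of the columns.

\subsection{Regularizers that Are Not Regular}

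Let $d=\infty$, and let $\Omega$ be zero on a set $\cC$ and infinite elsewhere.

Take first $\cC=\{W\in\cP:e^TWe\ge1\}$ for a unit vector $e$. This set is weakly closed but unbounded. Condition \eqref{eq:star} holds: either $e$ lies in the range of $Q$, or a large $\alpha$ restores the inequality. Yet $\Omega$ is not invariant.

Take next the set of rank-one projections. It is bounded, norm closed and invariant, but not weakly closed. The solvable instance $e^TWe=1/2$ has no solution of the form $\alpha I+XSX^T$. Thus Theorem~\ref{thm:main} needs both boundedness and weak closedness.

\section{Conclusions}

We have determined which regularizers with weakly compact sublevel sets allow a Mahalanobis metric to be learned from kernel values, in every dimension. In infinite dimensions, orthogonal invariance is necessary and sufficient, and the form of the solutions already forces it. In finite dimensions an interlacing condition must be added, and convexity makes it automatic. In both cases the problem reduces to one over an $r\times r$ matrix and a single scalar.

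Several questions remain. For non-convex regularizers our results remove the dependence on the feature space, but do not say when the reduced problem is tractable. The best coefficient of $\sqrt{L\delta}$ in Theorem~\ref{thm:stable}, as $\delta/L\to0$, lies between $2$ and $2\pi$, and we have not determined it. It would also be useful to have a quantitative form of Theorem~\ref{thm:finite}.

\end{document}
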